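# Differential Privacy for Traffic Monitoring without Tracking: Tight Bounds from Approximate Degree

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential Privacy, Traffic Monitoring, Multi-Party Protocols, Approximate Degree

**Abstract:** We ask whether a city can count vehicles along routes without tracking them. Each roadside unit keeps its sightings, and all communication taken together must be $(\varepsilon,\delta)$ differentially private for a vehicle's entire trip, against an unbounded observer. We study the optimal error for $n$ vehicles and routes of up to $T$ units. We assume a fixed $\varepsilon\le1$, $\delta\le n^{-1-\Omega(1)}$, and a network of at most $n$ units that contains a simple route of length $T$. Let $\ell=\ln n/\ln\ln n$. The optimal error is $n^{1/2+\lambda+o(1)}$ if $T\sim\lambda\ell$ with $0<\lambda\le1/2$, and it is $o(n)$ if and only if $T=o(\ell^2)$. The lower bounds allow unlimited interaction. The upper bounds come from a non-interactive real-time algorithm with $\delta=0$. More generally, when $n$ records are split bitwise among $n^{o(1)}$ parties, the error of every symmetric counting query is governed by its best polynomial approximation of degree about $\ell/2$.

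## 1 INTRODUCTION

Traffic management benefits from knowing how many vehicles follow each route through a city. No single camera can observe this. The usual solution is to link sightings of the same license plate, which creates a record of everybody's movements.

(Gelderie et al., 2024) apply differential privacy (DP) to this task. Their *tracking points* forward identifiers, and noise makes the published counts private with an error independent of the number of vehicles. They note that even in a distributed deployment the tracking points are not private by themselves, because identifiers are still transmitted.

We ask whether this is necessary. We require everything the tracking points communicate to be DP and allow arbitrary protocols otherwise. The answer depends on the route length $T$ relative to
$$\ell=\frac{\ln n}{\ln\ln n},$$
where $n$ is the number of vehicles. For fixed $\varepsilon\in(0,1]$ and $\delta\le n^{-1-\Omega(1)}$, we prove the following.

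- **Routes.** Suppose the network has at most $n$ tracking points and a simple route of length $T$. The optimal error is $n^{1/2+\lambda+o(1)}$ for $T\sim\lambda\ell$ with $0<\lambda\le1/2$. It is $n\exp(-\Theta(1+\ell^2/T))$ for $T\ge\ell$, and $n\exp(-(1+o(1))\ell^2/(8T))$ for $\ell\ll T\ll\ell^2/\ln\ell$ (theorem 9).
- **General queries.** Suppose $n^{o(1)}$ parties each hold one bit of every record. The optimal relative error of any symmetric query lies between its polynomial approximation errors at degrees $(\frac12\pm\nu)\ell$, for any small fixed $\nu>0$, up to a factor $3$ and polynomially small terms. For $\delta=0$ and polylogarithmically many parties, the same holds for all queries with a constant-factor gap in the degree (theorem 8).
- **An inequality for interactive protocols.** Under a product prior, the evidence that a private transcript carries about $n$ records adds up like $\sqrt n$, up to a factor polynomial in $1/\varepsilon$ and the number of parties. The bound does not depend on the number of rounds (lemma 7).

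Thus at $T\approx\ell^2$ a trusted curator has error polylogarithmic in $n$, while every protocol in our model has error $\Omega(n)$.

**Related Work** With a trusted curator, route counting is a form of counting on trees (Ghazi et al., 2023). Private estimation of traffic volume across several locations is studied in (Sun et al., 2021).

In our model, counting one route amounts to computing the size of an intersection of $T$ sets held by different parties. The closest lower bound for unrestricted protocols that we know is the two-party bound $\tilde\Omega(\sqrt n)$ of (McGregor et al., 2010). (Kairouz et al., 2014) show that randomized response is optimal when each party holds a single bit and has its own privacy budget. (Amorino and Gloter, 2025) study mechanisms that randomize each coordinate of each record with fixed budgets, and (Auddy et al., 2026) study the value of interaction for regression on vertically split data. Our protocols may combine all records in one message, revisit them, and divide a record's budget adaptively among a growing number of parties.

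Low-degree approximations of AND underlie approximate inclusion-exclusion (Linial and Nisan, 1990) and private release of marginals (Thaler et al., 2012). Our algorithm uses the same idea. Dual polynomials as indistinguishable distributions appear in (Bogdanov et al., 2016). For a fixed noise channel, estimating the frequency of one string is population recovery, which (Polyanskiy et al., 2017) analyze by a related duality.

Our lower bound borrows several tools. Conditioning to obtain a product prior is from (Bar-Yossef et al., 2004). (Girish et al., 2023) analyze two-party protocols through martingales of posterior means and reveal extra information to control covariances. Noisy observations serve that purpose in (Eldan, 2020). Our truncation follows (Gundy, 1968). A related two-party inequality is proved in (Hadar et al., 2019).

## 2 PRELIMINARIES

**Notation** We write $[n]=\{1,\dots,n\}$ and identify functions on $\{0,1\}^T$ with multilinear polynomials. The partial derivative $\partial_j\varphi$ does not depend on $x_j$. A function is *symmetric* if it is invariant under permutations of the coordinates. For a sequence $(a_k)$ we write $\Delta a_k=a_k-a_{k-1}$.

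**Differential Privacy** Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$. A randomized map is *$(\varepsilon,\delta)$ DP* if adjacent inputs give $(\varepsilon,\delta)$-close outputs. Closeness is preserved by post-processing and mixtures, and the parameters add under independent composition (Dwork and Roth, 2014). Throughout, $0<\varepsilon\le1$.

*Randomized response* $\mathsf{RR}_\omega(x)$ flips the bit $x$ with probability $1/(1+e^\omega)$. It outputs $e^\omega/(e^\omega-1)$ if the result is $1$, and $-1/(e^\omega-1)$ otherwise. It is $(\omega,0)$ DP, and
$$\mathbb E\,\mathsf{RR}_\omega(x)=x,\qquad|\mathsf{RR}_\omega(x)-a|\le1+1/\omega\quad\text{for all }a\in[0,1].\tag1$$

**Approximate Degree** For $f:\{0,1\}^T\to[0,1]$ let
$$A_d(f)=\min_{\deg p\le d}\ \max_{x\in\{0,1\}^T}|f(x)-p(x)|\le\tfrac12 .$$
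A *$d$-witness* is a function $\mu:\{0,1\}^T\to\mathbb R$ with $\sum_x|\mu(x)|\le1$ that is orthogonal to all polynomials of degree at most $d$. By linear programming duality, some $d$-witness satisfies $\sum_x\mu(x)f(x)=A_d(f)$. If $f$ is symmetric, averaging lets us take both $p$ and $\mu$ symmetric.

**Proposition 1.** *Let $0\le d<T$ and $D_d=\prod_{m=0}^d\frac{T-m}{T+m+1}$. Then*
$$\sqrt{D_d/(T+1)}\le A_d(\mathrm{AND}_T)\le\sqrt{D_d},\qquad A_d(\mathrm{AND}_T)=e^{-\Theta(1+d^2/T)}.$$

The second estimate is from (Buhrman et al., 1999). The first follows from classical formulas, as recalled in the appendix.

## 3 PROBLEM STATEMENT AND ARCHITECTURE

A city is a directed graph $\mathcal G=(V,E)$ of tracking points, and $\mathcal R$ is its set of routes (walks) with at most $T$ vertices. There is a public set $[n]$ of vehicle IDs. An input $s$ gives, for every time $t\in[T]$ and ID $i$, a location $s_{t,i}\in V\cup\{\bot\}$, where $\bot$ means "not seen". Sightings at consecutive times must follow edges. For $|r|\le t\le T$, the *route count* is
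$$f_{t,r}=\big|\{i: s_{t-|r|+1,i}\cdots s_{t,i}=r\}\big|.$$
Inputs are *ID adjacent* if they differ only in the trip of one ID, as in the privacy proofs of (Gelderie et al., 2024). Tracking point $v$ knows only the bits $[s_{t,i}=v]$.

**Definition 1.** A *protocol* has finitely many rounds. In each round one party, determined by the previous messages, publishes a message from a finite set. Its distribution depends on the previous messages and that party's input. Estimates are computed from the transcript $\tau$. The protocol is *$(\varepsilon,\delta)$ private* if $\tau$ is $(\varepsilon,\delta)$ DP.

This covers public and private coins and places no limit on rounds, communication or computation. A protocol has $(\alpha,\beta)$ error if on every input, with probability at least $1-\beta$, all its estimates are within $\alpha$ of the truth. Let $\alpha^*(\mathcal G,T)$ be the infimum of $\alpha$ over $(\varepsilon,\delta)$ private protocols for the route counts with $(\alpha,\frac14)$ error.

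We also study an abstract problem. The input is a matrix $X\in\{0,1\}^{n\times T}$ with rows $X_i$, and party $j$ holds column $X^j$. Adjacent inputs differ in one row. For $f:\{0,1\}^T\to[0,1]$, define $\alpha^*(f)$ in the same way for the single quantity $\sum_if(X_i)$. Grouping message probabilities by sender gives the usual product form
$$\Pr[\tau\text{ starts with }\sigma\mid X]=\prod_{j=1}^TF_j(\sigma,X^j),\qquad F_j\ge0.\tag2$$

**Proposition 2.** *If $\mathcal G$ has a simple path $r=v_1\cdots v_m$ with $m\le T$, then $\alpha^*(\mathcal G,T)\ge\alpha^*(\mathrm{AND}_m)$.*

*Proof.* Given $X\in\{0,1\}^{n\times m}$, put $s_{j,i}=v_j$ if $X_{ij}=1$, and $\bot$ everywhere else. Party $j$ simulates $v_j$, and party 1 also simulates the tracking points off the path, which see nothing. Adjacent matrices give ID adjacent inputs, and $f_{m,r}=\sum_i\mathrm{AND}_m(X_i)$. □

**Discussion:** Gaps in trips are not essential. On a road with two parallel tracking points per step and free lane changes, $X_{ij}$ can select the lane, with party $j$ simulating both points. All trips then start at time 1 and have full length, and the count in question is the one used by (Gelderie et al., 2024).

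## 4 DIFFERENTIAL PRIVACY WITHOUT TRACKING

### 4.1 Counting by Sampled Sightings

Randomizing all $T$ sightings spreads the privacy budget too thinly. Algorithm 1 instead samples one monomial of an approximating polynomial per ID and spends the budget on the corresponding times. It is non-interactive, and its estimates at time $t$ use only reports made by then.

```
global: a best symmetric degree-d approximation Σ_S c_S Π_{j∈S} x_j
        of AND_T, and ‖c‖ = Σ_S |c_S|
global: independent public sets S_i with Pr[S_i = S] = |c_S| / ‖c‖

1 procedure Report(v, t)                // at tracking point v
2     forall i with t ∈ S_i
3         publish y(i,v,t) ← RR_{ε/(2d)}([s_{t,i} = v])
4 end
5 procedure Estimate(r, t)              // at the server
6     t0 ← t − |r|
7     output ‖c‖ Σ_i sign(c_{S_i}) Π_{j∈S_i, t0<j≤t} y(i, r_{j−t0}, j)
8 end
```
Algorithm 1: Counting routes without tracking.

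**Theorem 3.** *Let $1\le d\le T$. Algorithm 1 is $(\varepsilon,0)$ private and has $(\alpha,\beta)$ error for*
$$\alpha=nA_d(\mathrm{AND}_T)+\tfrac32(33d/\varepsilon)^d\sqrt{2n\ln(2T|\mathcal R|/\beta)}.$$
*Moreover, $\alpha^*(f)\le nA_d(f)+3\sqrt n\,(17T/\varepsilon)^d$ for every $f$. If $f$ is symmetric, $17T$ can be replaced by $33d$.*

*Proof.* Changing a trip changes at most two bits at each of the at most $d$ reporting times of that ID. This gives privacy.

A best approximation $p$ is bounded by $3/2$ on the cube. Möbius inversion gives $|c_S|\le\frac32 2^{|S|}$, so $\|c\|\le\frac32(2eT/d)^d$.

If $p$ is symmetric, $\|c\|$ is the sum of the absolute coefficients of the univariate polynomial $p(q,\dots,q)$. This polynomial is bounded by $3/2$ on $[0,1]$, where it is an average of values of $p$. Lagrange interpolation at $0,\frac1d,\dots,1$ gives
$$\|c\|\le\frac32\sum_{m=0}^d\frac{(2d)^d}{m!\,(d-m)!}\le\frac32(4e)^d.$$

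Fix $r$, $t$ and $i$. Put $x_j=[s_{j,i}=r_{j-t_0}]$ for $t_0<j\le t$, and $x_j=1$ otherwise. Then ID $i$ contributes $\mathrm{AND}_T(x)$ to $f_{t,r}$. By eq. (1), its contribution to the estimate has mean $p(x)$ and absolute value at most $\|c\|(3d/\varepsilon)^d$. Contributions of different IDs are independent, so Hoeffding's inequality and a union bound give the first claim.

For the abstract problem, sample $S_i$ from a best approximation of $f$ and let the parties in $S_i$ report their bits of row $i$ in the same way. Chebyshev's inequality gives the remaining claims. □

### 4.2 A Lower Bound for All Protocols

The factor $(d/\varepsilon)^d$ in theorem 3 is unavoidable.

**Theorem 4.** *Let $f:\{0,1\}^T\to[0,1]$ and $d\ge1$. Assume that $\delta=0$, or that $f$ is symmetric and $\delta\le\varepsilon^2/(e^{25d}T^3n)$. Then*
$$\alpha^*(f)+2\sqrt n\ \ge\ A_d(f)\cdot\min\left\{\frac n3,\ \frac{\varepsilon\sqrt n}{T^3}\Big(\frac d{e^{67}\varepsilon}\Big)^d\right\}.$$

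The constants are not optimized. The proof uses three lemmas. For $z\in\{0,1\}^T$, let $U_z$ be the distribution obtained by flipping each bit of $z$ independently with probability $1/(4T)$. Given a $d$-witness $\mu$ and centers $z_1,\dots,z_n$, consider independent rows $X_i\sim U_{z_i}$ and put
$$\varphi_i=\mu/U_{z_i},\qquad\Phi=\sum_i\varphi_i(X_i).\tag3$$
All entries of $X$ are then independent, and $\mathbb E\varphi_i(X_i)=0$. First we show that an accurate transcript is informative about $\Phi$.

**Lemma 5.** *Suppose a protocol has $(\alpha,\frac14)$ error for $f$. Put $\alpha'=\alpha+2\sqrt n$ and $A=\sum_x\mu(x)f(x)$. If $\alpha'\le nA/3$, then for some choice of centers*
$$\mathbb E\big|\mathbb E[\Phi\mid\tau]\big|\ge\frac{nA}{8\alpha'}.$$

*Proof.* The map $\pi\mapsto\sum_z\pi(z)U_z$ preserves total mass, and its inverse has $\ell_1$ operator norm $(1-\frac1{2T})^{-T}\le2$. The preimage of $\mu$ therefore has positive and negative parts of equal mass at most $1$. After padding both by a common measure, it equals $\pi_1-\pi_0$ for distributions $\pi_0,\pi_1$. For $q\in[0,1]$ let
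$$\pi_q=(1-q)\pi_0+q\pi_1,\qquad P_q=\sum_z\pi_q(z)U_z=P_0+q\mu.$$

Draw the rows independently from $P_q$. The true count has mean $m_0+qnA$, for some $m_0$, and variance at most $n/4$. So the estimate is within $\alpha'$ of this mean with probability at least $11/16$.

Let $H(q)$ be the probability of the event $\mathcal B$ that the estimate exceeds $m_0+3\alpha'/2$, and let $q_0=3\alpha'/(nA)\le1$. Then $H(0)\le5/16$ and $H(q_0)\ge11/16$. Hence $H'(q)\ge nA/(8\alpha')$ for some $q$. Differentiating the product measure gives
$$H'(q)=\sum_i\sum_x\mu(x)\Pr[\mathcal B\mid X_i=x]=\mathbb E[\mathbf 1_{\mathcal B}\Phi],$$
where the centers are drawn independently from $\pi_q$. Fix centers that achieve at least this average. The claim follows because the estimate depends on $X$ only through $\tau$. □

Next, a private observation in product form says very little about any one summand of $\Phi$. Put
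$$\eta=T\,(e^{62}\varepsilon/d)^d,\qquad\rho=e^{20d}\delta/\varepsilon.$$

**Lemma 6.** *Let $\mu$ be a $d$-witness, and assume that $\mu$ is symmetric or $\delta=0$. Let $x\sim U_z$ and $\varphi=\mu/U_z$. Let $W$ be a finitely valued observation with $\Pr[W=w\mid x]=\prod_lF_l(w,x_l)$, $F_l\ge0$, whose laws under any two values of $x$ are $(2\varepsilon,\delta)$-close. Then for all $j$ and $x'$,*
$$\Pr\Big[\,\big|\mathbb E[\partial_j\varphi(x)\mid W]\big|>\eta\ \Big|\ x=x'\Big]\le\rho.$$

The proof is in the appendix. Adding such bounds over the rows would give a term of order $n\eta$. That would lose the factor $\sqrt n$ in theorem 4 and double the critical degree. The main step is to obtain $\sqrt n\,\eta$, even though the transcript makes the rows dependent.

**Lemma 7.** *Consider an $(\varepsilon,\delta)$ private protocol in the setting of eq. (3), with $d\ge1$ and with $\mu$ symmetric or $\delta=0$. If $\eta\le1$ and $n\rho\le1$, then*
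$$\mathbb E\big|\mathbb E[\Phi\mid\tau]\big|\le\frac{7T^2\eta\sqrt n+21T^3n\rho}\varepsilon.$$

*Proof.* **Extra observations.** For the analysis, draw $Y_{ij}=\mathsf{RR}_{\varepsilon/T}(X_{ij})$ with fresh coins that the protocol never sees. Put $L=2T/\varepsilon$. By eq. (1), $|Y_{ij}-a|\le L$ for all $a\in[0,1]$.

In steps $k=1,\dots,T$ we reveal the column $Y^k$ and say that party $k$ *acts*. In the following steps, up to a last step $K$, we reveal the messages one by one, and their senders act. Let $\mathcal F_k$ be the information revealed by step $k$.

By eq. (2), the pairs $(X^j,Y^j)$, $j\in[T]$, are independent given $\mathcal F_k$. The conditional law of the $j$-th pair depends only on the messages and on $Y^j$, and it changes only when $j$ acts. Define the martingales
$$a_{ij,k}=\mathbb E[X_{ij}\mid\mathcal F_k],\qquad w_{ij,k}=\mathbb E[\partial_j\varphi_i(X_i)\mid\mathcal F_k].$$
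By multilinearity, $\mathbb E[\varphi_i(X_i)\mid\mathcal F_k]=\varphi_i(a_{i1,k},\dots,a_{iT,k})$, and likewise for $\partial_j\varphi_i$. Only one argument changes per step, so
$$M_i:=\mathbb E[\varphi_i(X_i)\mid\mathcal F_K]=\sum_j\sum_kw_{ij,k-1}\,\Delta a_{ij,k}.$$
By Jensen's inequality it suffices to bound $\mathbb E|\sum_iM_i|$.

Call a random variable *$j$-blind* if it is a function of $\tau$ and $(Y^l)_{l\ne j}$. Each $w_{ij,k}$ is $j$-blind and stays constant when $j$ acts. Also $w_{ij,0}=0$, since it is a multiple of $\sum_x\mu(x)(x_j-\mathbb EX_{ij})$ and $d\ge1$.

**Truncation.** Fix $i,j$ and drop them from the notation. Let $\kappa$ be the first step with $|w_k|>\eta$, or $\infty$ if there is none. Let $W$ be the history up to step $\min(\kappa,K)$.

The likelihood of $W$ given $X_i$ is a product over the parties, because the other rows can be integrated out column by column. Its laws under different values of $X_i$ are $(2\varepsilon,\delta)$-close, because it is a function of $(\tau,Y)$. Since $\mathbb E[\partial_j\varphi_i(X_i)\mid W]=w_{\min(\kappa,K)}$, lemma 6 gives
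$$\Pr[\kappa\le K\mid X_i=x]\le\rho\quad\text{for all }x.\tag4$$

Put $u_k=w_{\min(k,\kappa-1)}$, so that $|u_k|\le\eta$, and let $g_k=\mathbb E[\Delta u_k\mid\mathcal F_{k-1}]$. Both $\Delta u_k$ and $g_k$ vanish when $j$ acts. Both are $j$-blind, since the conditional law of another party's next revelation does not involve $Y^j$.

As $w$ is a martingale, $g_k=-\mathbb E[\Delta w_k\mathbf 1_{\kappa=k}\mid\mathcal F_{k-1}]$. We have $\mathbb E|\partial_j\varphi_i(X_i)|\le4T\sum_x|\mu(x)|\le4T$. Hence eq. (4) gives
$$\sum_k\mathbb E|g_k|\le\mathbb E\big[(|\partial_j\varphi_i(X_i)|+\eta)\mathbf 1_{\kappa\le K}\big]\le5T\rho=:\zeta.\tag5$$
Expanding $u_K^2$ then gives
$$\sum_k\mathbb E(\Delta u_k)^2=\mathbb Eu_K^2-2\sum_k\mathbb E[u_{k-1}g_k]\le(\eta+\zeta)^2.\tag6$$

Let $N_{ij}=\sum_ku_{ij,k-1}\Delta a_{ij,k}$. Then $M_i=\sum_jN_{ij}$ outside the event $\mathcal B_i$ that some $\kappa_{ij}$ is finite. By eq. (4), $\Pr[\mathcal B_i]\le T\rho$ and
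$$\mathbb E[|M_i|\mathbf 1_{\mathcal B_i}]\le\sum_x|\mu(x)|\Pr[\mathcal B_i\mid X_i=x]\le T\rho.$$
Orthogonality of martingale increments gives $\mathbb E(\sum_jN_{ij})^2\le T\eta^2/4$. By Cauchy–Schwarz and $n\rho\le1$,
$$\sum_i\mathbb E\Big|M_i-\sum_jN_{ij}\Big|\le nT\rho+\tfrac12T\eta\sqrt n.\tag7$$

**The contribution of one party.** Fix $j$, and now regard $a_k,u_k,g_k$ as vectors indexed by $i$. Let $b_k=\mathbb E[X^j-Y^j\mid\mathcal F_k]$.

Given $X$, $\tau$ and $(Y^l)_{l\ne j}$, the entries of $X^j-Y^j$ are independent, centered and bounded by $L$. Therefore every $j$-blind, $\mathcal F_k$-measurable vector $c$ satisfies
$$\mathbb E\langle b_k,c\rangle^2\le\mathbb E\langle X^j-Y^j,c\rangle^2\le L^2\,\mathbb E\|c\|_2^2.\tag8$$
This holds however strongly the protocol correlates the rows, and it is the reason for revealing $Y$.

We have $b_k=0$ for $k<j$ and $b_k=a_k-Y^j$ for $k\ge j$. Moreover, $b$ and $u$ never change in the same step. Summation by parts yields
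$$\sum_iN_{ij}=\langle Y^j-\mathbb EX^j,u_{j-1}\rangle+\langle b_K,u_K\rangle-\sum_k\langle b_{k-1},\Delta u_k-g_k\rangle-\sum_k\langle b_{k-1},g_k\rangle.$$
We bound the four terms in turn.

1. The vector $u_{j-1}$ is independent of $Y^j$, so the first term has $L_2$ norm at most $L\eta\sqrt n$.
2. By eq. (8), the same holds for the second term.
3. The third term is a sum of martingale differences. In each summand we may replace $b_{k-1}$ by $b_k$, since $\Delta u_k-g_k=0$ when $j$ acts. By eqs. (8) and (6), its $L_2$ norm is at most $L(\eta+\zeta)\sqrt n$.
4. By eq. (5), the last term has $L_1$ norm at most $Ln\zeta$.

Thus $\mathbb E|\sum_iN_{ij}|\le3L\eta\sqrt n+2Ln\zeta$. Summing over $j$ and adding eq. (7) proves the lemma. □

*Proof of Theorem 4.* Take a private protocol with $(\alpha,\frac14)$ error and a $d$-witness with $A=A_d(f)$, symmetric if $f$ is. Since $112\le e^5$, it suffices to show
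$$\alpha'=\alpha+2\sqrt n\ \ge\ A\cdot\min\Big\{\frac n3,\ \frac{\varepsilon\sqrt n}{112\,T^2\eta}\Big\}.$$
This is immediate if $\eta>1$ or $\alpha'>nA/3$, so assume neither holds. The hypothesis on $\delta$ gives $\rho\le\varepsilon/(112T^3n)$. By lemmas 5 and 7,
$$\frac{nA}{8\alpha'}\le\frac{7T^2\eta\sqrt n}\varepsilon+\frac3{16}.$$
The left side is at least $3/8$, so $nA/(16\alpha')\le7T^2\eta\sqrt n/\varepsilon$. This is the required bound. □

## 5 COMPARISON OF BOUNDS

In this section $\varepsilon\in(0,1]$ and $c>0$ are fixed, $0\le\delta\le n^{-1-c}$, and $n\to\infty$. If $d\sim\lambda\ell$ for a constant $\lambda>0$, then
$$d^d=n^{\lambda+o(1)},\qquad e^{O(d)}=n^{o(1)}.\tag9$$
In particular, the bound on $\delta$ in theorem 4 holds for such $d$ whenever $T=n^{o(1)}$.

### 5.1 Counting Queries

**Theorem 8.** *Fix $\nu\in(0,\frac12)$ and let $T=n^{o(1)}$. For large $n$, every symmetric $f:\{0,1\}^T\to[0,1]$ satisfies*
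$$\frac n3A_{\lceil(1/2+\nu)\ell\rceil}(f)-2\sqrt n\ \le\ \alpha^*(f)\ \le\ nA_{\lfloor(1/2-\nu)\ell\rfloor}(f)+n^{1-\nu/2}.$$
*If $\delta=0$ and $T\le(\ln n)^a$ for a fixed $a\ge1$, this holds for every $f$, with degree $\lfloor(\frac12-\nu)\ell/a\rfloor$ on the right.*

*Proof.* For $d=\lceil(\frac12+\nu)\ell\rceil$, the second entry of the minimum in theorem 4 is $n^{1+\nu+o(1)}$ by eq. (9). This gives the lower bound. For the upper bound, use theorem 3 with the stated degree, or with $T$ if that is smaller. The noise term is at most $n^{1-\nu+o(1)}$. □

Symmetric queries include the sizes of the intersection and the union of $T$ sets, and the number of elements lying in at least a given number of them.

### 5.2 Route Counting

**Theorem 9.** *Let $\mathcal G$ have at most $n$ vertices and contain a simple path on $T$ vertices. Write $\alpha^*=\alpha^*(\mathcal G,T)$.*

1. *If $T/\ell\to\lambda\in(0,\frac12]$, then $\alpha^*=n^{1/2+\lambda+o(1)}$.*
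2. *If $T\ge\ell$, then $\alpha^*=n\exp(-\Theta(1+\ell^2/T))$.*
3. *If $T/\ell\to\infty$ and $T=o(\ell^2/\ln\ell)$, then $\alpha^*=n\exp\big(-(1+o(1))\,\ell^2/(8T)\big)$.*

*Moreover, $\alpha^*=o(n)$ if and only if $T=o(\ell^2)$.*

*Proof.* For $T\le\ell^2$, the bound $|\mathcal R|\le Tn^T$ shows that the logarithm in theorem 3 is $n^{o(1)}$.

For item 1, the upper bound is theorem 3 with $d=T$. For the lower bound, use proposition 2 and theorem 4 with $d=T-1$. Since $D_{T-1}=\binom{2T}T^{-1}$, proposition 1 gives $A_{T-1}(\mathrm{AND}_T)=n^{-o(1)}$. Now apply eq. (9).

For $T\le\ell^2$, proposition 2 and theorems 3 and 8 show that both bounds of theorem 8, with $f=\mathrm{AND}_T$, hold for $\alpha^*(\mathcal G,T)$. If also $T\ge\ell$, the approximation errors are $n^{-o(1)}$ by proposition 1, so the additive terms are negligible. Taking $\nu=1/4$ gives item 2 in this range. For $T>\ell^2$, apply proposition 2 with $m=\lfloor\ell^2\rfloor$, and note that the constant estimate $n/2$ has error at most $n/2$.

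In item 3 we have $d=o(T)$ for $d\sim(\frac12\pm\nu)\ell$, so $\ln D_d=-(1+o(1))d^2/T$. Also $\ln T=o(\ell^2/T)$. Proposition 1 gives
$$\ln A_d(\mathrm{AND}_T)=-(1+o(1))\frac{(\frac12\pm\nu)^2\ell^2}{2T},$$
and we let $\nu\to0$.

Finally, item 2 shows that $T=o(\ell^2)$ is necessary for error $o(n)$. It is sufficient because it implies $A_{\lfloor\ell/4\rfloor}(\mathrm{AND}_T)\to0$. □

**Discussion** The range of $\delta$ is essentially the largest possible. If $\delta=n^{-1+c}$ with $c<1$, public coins can select each ID with probability $\delta$ and have its trip published. This is $(0,\delta)$ private and estimates any one route count with error $O(\sqrt{n/\delta})=o(n)$, for every $T$.

A trusted curator does far better than theorem 9 allows. One trip contributes to at most $T^2$ counts, so Laplace noise gives error $O(T^2\ln(T|\mathcal R|)/\varepsilon)$. Such a curator can be simulated by secure computation, as in (Dwork et al., 2006), given computational assumptions or secret channels and limited collusion. Those settings are outside our model. Our lower bounds also use that whole trips, rather than single sightings, are protected.

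## 6 CONCLUSION

We have determined how long a route can be if it is to be counted from a transcript that is itself private for every trip. Under the assumptions of theorem 9, error $o(n)$ is possible exactly for routes of length $o((\ln n/\ln\ln n)^2)$. Neither interaction nor a small positive $\delta$ moves this threshold. Longer routes need an additional resource, such as a trusted party, cryptography, secret channels or the cooperation of the vehicles.

Our results are asymptotic, and the constants are too large to give a numerical limit for a real city. Obtaining such a limit is left open, as is the extension of theorem 8 to non-symmetric queries with $\delta>0$.

## APPENDIX

### Proof of Proposition 1 (First Estimate)

By symmetrization, $A_d(\mathrm{AND}_T)$ is the uniform distance on $\{0,\dots,T\}$ from the indicator of $0$ to the univariate polynomials of degree at most $d$. The orthonormal polynomials $p_m$ for the counting measure on this set satisfy (Szegő, 1975, §2.8)
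$$p_m(0)^2=\frac{(2m+1)\,(T!)^2}{(T-m)!\,(T+m+1)!}=D_{m-1}-D_m,\qquad D_{-1}=1.$$
So the squared Euclidean distance is $1-\sum_{m\le d}p_m(0)^2=D_d$. Comparing the two norms on $T+1$ points gives the estimate. □

### Proof of Lemma 6

Let $Q$ be the law of $W$ when $x$ is uniform, and write $\xi_l=2x_l-1$. For each $w$ with $Q(w)>0$, the product form gives
$$\Lambda(x):=\frac{\Pr[w\mid x]}{Q(w)}=\prod_l(1+h_l\xi_l),$$
where $h_l=h_l(w)\in[-1,1]$. Let $\Lambda_{-j}$ be this product without its $j$-th factor. Bayes' rule gives
$$\mathbb E[\partial_j\varphi\mid W=w]=\frac{\sum_x\mu(x)\chi(x_j)\Lambda_{-j}(x)}{\mathbb E_{U_z}\Lambda_{-j}},\tag{10}$$
where $\chi(1)=1/U_z(x_j=1)$ and $\chi(0)=-1/U_z(x_j=0)$. Note that $|\chi|\le4T$. When all $|h_l|<1$ we put $\theta_l=\operatorname{artanh}h_l$, so that $\Lambda$ is proportional to $e^{\langle\theta,\xi\rangle}$.

**The case $\delta=0$.** Closeness gives $|h_l|<1$ and $\|\theta\|_1\le\varepsilon$. In eq. (10) we may replace $\Lambda_{-j}$ by $\exp(\sum_{l\ne j}\theta_l\xi_l)$. The Taylor polynomial of degree $d-1$ contributes nothing to the numerator, because $\mu$ is a $d$-witness. The remainder is at most $e\,\varepsilon^d/d!$ and the denominator is at least $1/e$. So eq. (10) is at most $4Te^2(e\varepsilon/d)^d\le\eta$ in absolute value.

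**The case of symmetric $\mu$.** For any distribution $P$ on the cube, the law of $W$ under $P$ has density $\mathbb E_P\Lambda$ with respect to $Q$ and is $(2\varepsilon,\delta)$-close to $Q$. Apply closeness to the sets where this density is above $e^{3\varepsilon}$ and below $e^{-3\varepsilon}$. This gives
$$Q\big[\,|\ln\mathbb E_P\Lambda|>3\varepsilon\,\big]\le\frac\delta{e^{3\varepsilon}-e^{2\varepsilon}}+\frac\delta{1-e^{-\varepsilon}}\le\frac{3\delta}\varepsilon.\tag{11}$$
Call $w$ *good* if both of the following hold.

- (i) The fraction of $x$ with $|\ln\Lambda(x)|>3\varepsilon$ is less than $e^{-14d}/8$.
- (ii) $|\ln\mathbb E_P\Lambda|\le3\varepsilon$ for $P=U_z$ and for the point masses at $0^T$ and $1^T$.

By eq. (11) and Markov's inequality, the other values have $Q$-probability at most $(24e^{14d}+9)\delta/\varepsilon$. By closeness, their probability under any $x'$ is at most $\rho$. It remains to bound eq. (10) for good $w$.

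By (i), all $|h_l|<1$, since otherwise $\Lambda$ vanishes on half the cube. With $\bar x$ the complement of $x$, we have $2\langle\theta,\xi\rangle=\ln\Lambda(x)-\ln\Lambda(\bar x)$. Hence, for uniform $\xi$,
$$\Pr[\langle\theta,\xi\rangle>3\varepsilon]<e^{-14d}/4,\qquad\Big|\sum_l\theta_l\Big|\le3\varepsilon.\tag{12}$$

We turn this tail bound into a bound on $\theta$, in the spirit of (Montgomery-Smith, 1990). Let $R=2d/\varepsilon\ge2$ and
$$\psi(q)=\ln\mathbb Ee^{q\langle\theta,\xi\rangle}=\sum_l\ln\cosh(q\theta_l).$$
We claim that $\psi(R)\le7d$. Otherwise $\psi(q)=7d$ for some $0<q<R$. Since $\cosh2y\le\cosh^4y$, we have $\psi(2q)\le4\psi(q)$. The Paley–Zygmund inequality gives
$$\Pr\big[q\langle\theta,\xi\rangle\ge7d-\ln2\big]\ge\tfrac14e^{2\psi(q)-\psi(2q)}\ge\tfrac14e^{-14d}.$$
On this event $\langle\theta,\xi\rangle>6d/R=3\varepsilon$, contradicting eq. (12). This proves the claim. In particular, $R|\theta_j|\le\psi(R)+\ln2\le8d$.

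For $q\ge0$ let $\Gamma(q)=\min(q^2/2,\,2q)$. We use the elementary inequalities
$$\Gamma(q)\le3\ln\cosh q,\qquad\ln|1+y|\le\operatorname{Re}y+\Gamma(|y|)\quad(y\in\mathbb C),$$
$$R|\theta_l-h_l|\le R\min(|\theta_l|,\theta_l^2)\le\Gamma(R|\theta_l|).$$
For complex $y$ with $|y|=R$, they give
$$\ln\Big|\prod_{l\ne j}(1+h_ly)\Big|\le R\Big|\sum_{l\ne j}\theta_l\Big|+2\sum_l\Gamma(R|\theta_l|)\le14d+42d=56d.$$
Let $\sigma_m$ be the $m$-th elementary symmetric polynomial in $(h_l)_{l\ne j}$. Cauchy's estimate gives $|\sigma_m|\le e^{56d}R^{-m}$.

For $S\subseteq[T]\setminus\{j\}$, the sum $\sum_x\mu(x)\chi(x_j)\prod_{l\in S}\xi_l$ depends only on $|S|$, because $\mu$ is symmetric. It vanishes for $|S|<d$ and is at most $4T$ in absolute value. Expanding $\Lambda_{-j}$, the numerator of eq. (10) is therefore at most
$$4T\sum_{m\ge d}|\sigma_m|\le8Te^{56d}R^{-d}$$
in absolute value. By (ii), the denominator is at least $\frac12\mathbb E_{U_z}\Lambda\ge e^{-3}/2$. The quotient is at most $16e^3Te^{56d}(\varepsilon/(2d))^d\le\eta$. □
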